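# A Short Proof of the FPRAS for Losing in Elections by Independent Random Voters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the voters of an election attend independently, each with a given probability. Imber and Kimelfeld showed that the probability that a given candidate loses has a fully polynomial-time randomized approximation scheme (FPRAS), under the Condorcet rule and under every positional scoring rule with polynomial scores. We give a short proof of this theorem. It consists of one lemma, proved by a direct induction, and the Chernoff bound. The algorithm lists the possible sets of attending voters and keeps the list short by random merging. With a different grouping in the merging step, it handles every positional scoring rule whose scores are computable in polynomial time, even if they are exponentially large.

## 1 Introduction

The outcome of an election depends on who shows up as well as on what the voters prefer. In a basic model of uncertain attendance, the rankings are known and each voter attends with her own probability, independently of the others. Imber and Kimelfeld [8] studied inference in this model. They showed that computing the probability that a candidate $c$ wins is #P-hard for many rules. For some rules, including Borda and Condorcet, it is NP-hard to tell whether this probability is positive. Their main algorithmic theorem [8, Theorem 16] concerns the complementary event: the probability that $c$ *loses* has a multiplicative FPRAS under Condorcet and under all positional scoring rules with polynomial scores. Plain sampling does not achieve this, since the probability can be exponentially small.

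In this paper, we give a simpler proof of that theorem. (The exact algorithms and hardness results of [8] are separate from it, and we do not revisit them.) The original proof invokes the algorithm of Karp, Luby and Madras [10] and builds the subroutines that it requires. In particular, it constructs a sampler for the attendance conditioned on a given rival defeating $c$, and proves the sampler correct. It then expresses the sampler's choices through probabilities conditioned on partial attendance, and computes these by dynamic programming.

We start instead from the brute-force algorithm, which lists all sets of voters with their probabilities as weights. Whenever several sets give a fixed rival the same margin over $c$, we keep one of them at random and hand it their total weight. This preserves the weight of every set in expectation, so the resulting estimator is unbiased. It also preserves the total weight of every margin exactly, so the estimator never exceeds the probability of losing. These two facts suffice for an FPRAS. Table 1 compares the proofs. Our aim is a simpler argument, and we claim no improvement in running time.

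**Table 1.** Overview of the two proofs.

| | Imber and Kimelfeld [8] | This paper |
|---|---|---|
| Cited tool | Karp–Luby–Madras algorithm | Chernoff bound |
| Probabilities given partial attendance | dynamic programs | not needed |
| Posterior sampling | separate algorithm and correctness proof | not needed |
| Remaining argument | Bayes' formula links the two steps above | one invariant (Lemma 3) |
| Scores covered | polynomially bounded | polynomially bounded (Theorem 2); any polynomial-time computable scores after regrouping (Theorem 4) |

The ingredients have well-known origins. Writing the event of losing as a union over rivals comes from [8] and from the work of Kenig and Kimelfeld [11] on probabilistic preferences. Charging an outcome to the first event of a union that contains it is due to Karp and Luby [9]. The weights in our list are the entries of the usual dynamic program for the distribution of a sum, and attaching a random witness to such entries is folklore. The merging step is weighted reservoir sampling with a reservoir of size one [3, 4], and similar steps are used in particle filters [6]. For large scores we borrow the geometric grid of approximate knapsack counting [7, 12, 13]. Our contribution is the observation that, once combined, these devices make the subroutines of the original proof unnecessary.

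Also related is approximate counting for automata. With polynomial scores, the losing sets of voters are accepted by a small nondeterministic automaton that guesses a rival and tracks the margin. So the theorem also follows from the general FPRAS for such automata [2] and its weighted version [1], whose proof is much harder. Closest to our algorithm is the recent estimator of Vatsa and Eiers [14] for grammars, circuits and automata. It keeps weighted lists with an unbiasedness invariant like Lemma 3(a), and its total weight is exact on deterministic inputs. Its general guarantee rests on a second-moment analysis. We need none, because we treat the rivals separately and obtain a bound that holds in every run.

Section 2 fixes the terminology. Section 3 contains the proof, Section 4 extends it to large scores, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Voting Profiles and Voting Rules

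There are $m$ candidates and $n\ge1$ voters, numbered by $[n]=\{1,\dots,n\}$. Voter $i$ has a linear order $T_i$ over the candidates.

A *positional scoring rule* specifies, for each $m$, a nonincreasing vector of $m$ natural numbers. As in [8], we always assume that this vector is computable in time polynomial in $m$. A candidate $d$ in position $j$ of $T_i$ receives the $j$th entry as its score $s(T_i,d)$. The winners are the candidates with the highest total score. The rule has *polynomial scores* if the entries are bounded by a polynomial in $n$ and $m$.

Under the *Condorcet rule*, $c$ wins if, for every $d\ne c$, more voters rank $c$ above $d$ than rank $d$ above $c$.

### 2.2 Probabilistic Voting Profiles

The input consists of the orders $T_1,\dots,T_n$, a candidate $c$, and rational numbers $p_1,\dots,p_n\in[0,1]$ written in binary. The random set $I\subseteq[n]$ of attending voters contains each $i$ independently with probability $p_i$. The rule is applied to the orders of the voters in $I$. We write
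$$L=\Pr[c\text{ is not a winner}]\qquad\text{and}\qquad I_i=I\cap[i].$$

### 2.3 Randomized Approximation

An *FPRAS* for $L$ receives the input together with $\epsilon,\delta\in(0,1)$. It runs in time polynomial in the input size, $1/\epsilon$ and $\log(1/\delta)$. With probability at least $1-\delta$, its output lies in $[(1-\epsilon)L,(1+\epsilon)L]$.

As usual, we allow random choices with rational probabilities. They can be made with fair coins by rejection sampling, where each attempt succeeds with probability at least $1/2$. If there are at most $M$ choices, then capping each at $\lceil\log_2(2M/\delta)\rceil$ attempts adds at most $\delta/2$ to the probability of error.

The only outside result that we use is the Chernoff bound.

**Theorem 1** ([5, Theorem 1.1]). *Let $X$ be a sum of independent random variables with values in $[0,1]$, and let $\mu=\mathbb E[X]$. Then $\Pr[\,|X-\mu|>\epsilon\mu\,]\le 2e^{-\epsilon^2\mu/3}$ for all $\epsilon\in(0,1)$.*

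## 3 Approximate Losing Probability

**Theorem 2** (Imber and Kimelfeld [8]). *The probability $L$ of losing has an FPRAS under the Condorcet rule and under each positional scoring rule with polynomial scores.*

The rest of this section proves the theorem. For a *rival* $d\neq c$, we define integers $a_d(1),\dots,a_d(n)$ and a threshold $\theta$.

- For a scoring rule, $a_d(i)=s(T_i,d)-s(T_i,c)$ and $\theta=1$. (If $c$ is required to be the unique winner, take $\theta=0$.)
- For Condorcet, $a_d(i)=1$ if voter $i$ ranks $d$ above $c$, and $a_d(i)=-1$ otherwise. Here $\theta=0$.

The *margin* of a set $S\subseteq[n]$ is $a_d(S)=\sum_{i\in S}a_d(i)$, and $d$ *blocks* $S$ if $a_d(S)\ge\theta$. Thus $c$ loses exactly when some rival blocks $I$. Fix an order of the rivals, so that every blocked set has a unique *first blocker*.

Algorithm 1 estimates the probability that $d$ is the first blocker of $I$.

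> **Algorithm 1.** One trial for the rival $d$.
>
> 1. Start with a list that holds only the set $\emptyset$, with weight $1$.
> 2. For $i=1,\dots,n$:
>    - **Split.** Replace each listed set $S$, of weight $x$, by $S$ with weight $(1-p_i)x$ and $S\cup\{i\}$ with weight $p_ix$. Drop the sets of weight zero.
>    - **Merge.** Group the listed sets by their margin $a_d(S)$. From each group, draw one set with probability proportional to its weight. Give it the total weight of the group, and delete the other members.
> 3. Return the total weight $Y_d$ of the listed sets whose first blocker is $d$.

A trial takes polynomial time. Indeed, let $K=\max_i|a_d(i)|$, which is polynomially bounded. A merge leaves one set per margin, hence at most $2nK+1$ sets. The weights always sum to $1$, and they are integer multiples of $1/D$, where $D$ is the product of the denominators of $p_1,\dots,p_n$. So they have polynomially many bits.

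Let $w(S)$ denote the current weight of $S$, which is zero if $S$ is not listed. Let $W(t)$ denote the total weight of the sets with margin at least $t$.

**Lemma 3.** *After iteration $i$, for $i=0,\dots,n$:*

*(a) $\mathbb E[w(S)]=\Pr[I_i=S]$ for every $S\subseteq[i]$;*

*(b) in every run, $W(t)=\Pr[a_d(I_i)\ge t]$ for every integer $t$.*

*Proof.* Both claims hold for $i=0$. Assume that they hold for $i-1$. For $S\subseteq[i-1]$, the split gives $S$ and $S\cup\{i\}$ the expected weights
$$(1-p_i)\Pr[I_{i-1}=S]=\Pr[I_i=S]\qquad\text{and}\qquad p_i\Pr[I_{i-1}=S]=\Pr[I_i=S\cup\{i\}].$$
It also replaces $W(t)$ by
$$(1-p_i)\,W(t)+p_i\,W(t-a_d(i))=\Pr[a_d(I_i)\ge t].\tag{1}$$
So both claims hold for $i$ after the split.

The merge preserves (a): given the list before the merge, a set of weight $x$ in a group of total weight $z$ ends with expected weight $(x/z)\cdot z=x$. It preserves (b) because it moves weight only between sets of equal margin. ∎

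*Proof of Theorem 2.* Apply Lemma 3 with $i=n$. By (a),
$$\sum_{d\ne c}\mathbb E[Y_d]=\sum_{d\ne c}\Pr[d\text{ is the first blocker of }I]=L.\tag{2}$$
Every set counted in $Y_d$ is blocked by $d$. Hence, by (b), in every run
$$0\le Y_d\le W(\theta)=\Pr[d\text{ blocks }I]\le L.\tag{3}$$

Run $k=\lceil3\epsilon^{-2}\ln(2/\delta)\rceil$ trials for each rival, all independently. Let $Z$ be the sum of all their results, and output $Z/k$. If $L=0$, the output is $0$ by (3). Otherwise, by (2) and (3), $Z/L$ is a sum of independent random variables in $[0,1]$, and its expectation is $k$. Theorem 1 gives
$$\Pr\big[\,|Z/k-L|>\epsilon L\,\big]\le2e^{-\epsilon^2k/3}\le\delta.\qquad∎$$

## 4 Exponentially Large Scores

The size of the scores mattered only for the length of the list. For a rule such as $(2^{m-1},\dots,2,1)$, there can be exponentially many margins, and we have to merge sets whose margins differ. There is room to do so: Lemma 3(a) holds for any way of grouping the list, and the last inequality in (3) is needed only up to a constant factor.

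**Theorem 4.** *The probability $L$ of losing has an FPRAS under every positional scoring rule whose scores are computable in polynomial time.*

*Proof.* We change only the grouping in Algorithm 1. Let $\rho=1+1/n$, so that $2\le\rho^n<3$. Sort the listed sets as $S_1,S_2,\dots$ by nonincreasing margin, and let $h_j=w(S_1)+\dots+w(S_j)$. The *level* of $S_j$ is the integer $\ell$ with $\rho^{\ell}\le Dh_j<\rho^{\ell+1}$. Group the sets by level. Each group is then an interval of the sorted list.

The weights are still positive multiples of $1/D$ that sum to $1$. Hence $1\le Dh_j\le D$, and there are at most $1+n\log_2D$ levels. The margins and the relevant powers of $\rho$ have polynomially many bits, so a trial takes polynomial time.

We claim that a merge increases each $W(t)$ by a factor of at most $\rho$. If no listed set has margin at least $t$, then $W(t)$ remains zero. Otherwise, these sets form a prefix $S_1,\dots,S_j$, and $W(t)=h_j$. Let $S_r$ be the last member of the group of $S_j$. Every survivor with margin at least $t$ takes its weight from a group contained in $\{S_1,\dots,S_r\}$. So the new value of $W(t)$ is at most $h_r$, and $h_r<\rho h_j$ because $S_r$ and $S_j$ have the same level. This proves the claim.

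A split acts on $W$ by the left-hand side of (1), whose coefficients are nonnegative. By induction, $W(t)\le\rho^i\Pr[a_d(I_i)\ge t]$ after iteration $i$. Therefore (3) becomes $0\le Y_d\le3L$, while Lemma 3(a) and (2) hold as before. Take $k=\lceil9\epsilon^{-2}\ln(2/\delta)\rceil$ trials per rival and output $Z/k$. If $L=0$, the output is $0$. Otherwise, Theorem 1 applies to $Z/(3L)$, whose expectation is $k/3$, and bounds the probability of error by $2e^{-\epsilon^2k/9}\le\delta$. ∎

## 5 Conclusions

We derived the FPRAS of Imber and Kimelfeld from two properties of random merging: it preserves the weight of each set in expectation, and the weight of each margin exactly. Relaxing the second property removed the assumption that the scores are polynomially bounded.

The argument uses the voting rule only through the fact that $c$ loses exactly when one of polynomially many linear inequalities in the attendance holds. It does not cover Maximin, where a rival's defeat of $c$ involves several inequalities at once. The randomness serves only to account for sets that several rivals block, and it would be interesting to know for which rules it can be avoided.
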